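# WHEN IS DENOISING NECESSARY? ESTIMATING A RESPONSE CURVE FROM NOISY VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regressor that varies over time and is observed with noise can be denoised before a regression is fitted. We prove a converse for nonparametric response curves. Suppose that the errors are independent and normal, the curve has Hölder smoothness $\gamma\ge1$, and the loss is averaged over the true regressor values. For every symmetric convex class of uniformly bounded signals, the curve can be estimated at a polynomial minimax rate if and only if the signal can be denoised at a polynomial minimax rate. The proof uses a moment-matching inequality that requires no independence among the signal coordinates. We also construct a corrected denoised estimator, for signals whose values fill an interval and denoised values that are independent of the errors used in the fit. The denoising error enters its risk only through the $\gamma$th power. The error distributions may be unknown, provided that they have enough moments and the curve is not flat. For Hölder signals with regularly distributed values, the resulting rate is optimal up to logarithms.

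*Key words and phrases:* Convex signal class, denoising, errors-in-variables, minimax rate, moment matching, Poincaré inequality.

## 1. Introduction

Measurement noise in a regressor is especially damaging when the form of the regression function is unknown. For independent regressors and normal measurement errors, Fan and Truong (1993) showed that a smooth curve can be estimated only at a logarithmic rate. In many applications, however, the regressor is a function of time, and its structure can be used to remove noise. Cai, Naik and Tsai (2000) proposed denoising the data and then applying least squares. For a linear relationship, they proved that this denoised least squares (DLS) estimator is consistent whenever the denoisers are.

Later work has studied the method with particular smoothers. Cui, He and Zhu (2002) obtained asymptotic distributions, You, Zhou and Zhu (2009) removed the need for undersmoothing, and Cui and Hu (2011) treated nonlinear parametric models. Mammen, Rothe and Schienle (2012) analyzed nonparametric regression on an estimated covariate. These papers give conditions under which a two-step method works. They leave open whether another method could work when denoising fails.

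The question matters in the advertising application that motivated DLS. To choose a budget, an advertiser needs to know how awareness responds at different levels of exposure, and the individual weekly exposures are only a nuisance. Recovering all of them looks much harder than recovering one smooth curve. One might therefore hope that a weak restriction on the schedule, too weak to permit denoising, would still remove the logarithmic barrier.

We show that no symmetric convex restriction can do this. Let $D$ be the minimax root mean squared denoising error of a symmetric convex class of signals bounded by one. Let $R$ be the minimax error, at the true regressor values, for a curve of smoothness $\gamma\ge1$. Under normal errors,

$$c\,(D^2/\log^3n)^\gamma\le R\le C(D+n^{-1/3}),$$

and the upper bound is attained by DLS. Thus DLS, with a suitable denoiser, has a polynomial rate on every such class on which any estimator does.

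The difficulty is the lower bound. Deconvolution bounds, and the moment-matching bounds of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), perturb separate coordinates or disjoint blocks independently. A general convex class need not allow this. For example, a generic subspace of dimension $n/2$ contains no nonzero vector with small support. We replace independence by a Poincaré inequality, and we use a curve whose phase is almost invisible in the low-order moments of every centered normal signal. An inequality of Pisier then supplies a suitable normal signal in each class. We are not aware of an earlier lower bound for this problem that covers general signal classes.

Section 2 states the equivalence and introduces a corrected estimator that exploits the smoothness of the curve. Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. DLS Estimates of a Response Curve

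### 2.1. Model structure and DLS estimates

We observe

$$x_i=\xi_i+\delta_i\qquad\text{and}\qquad y_i=g(\xi_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

The signal $\xi=(\xi_1,\ldots,\xi_n)'$ is an unknown member of a class $\Theta\subset[-1,1]^n$. Fix $\gamma\ge1$ and $L>0$, and put $r=\lceil\gamma\rceil-1$. The curve $g$ belongs to the set $\mathcal G$ of functions on $[-1,1]$ satisfying

$$\max_{0\le l\le r}\sup_v|g^{(l)}(v)|\le L,\qquad |g^{(r)}(v)-g^{(r)}(w)|\le L|v-w|^{\gamma-r}.$$

In particular, $g$ is $L$-Lipschitz.

For a vector $v$, write $|v|$ for its Euclidean norm and $\|v\|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$. Functions of one variable act on vectors coordinatewise. The minimax errors for denoising and for estimating the curve are

$$D(\Theta)=\inf_H\sup_{\xi\in\Theta}\{E\|H(x)-\xi\|_2^2\}^{1/2},$$

$$R_q(\Theta)=\inf_{\hat g}\sup_{\xi\in\Theta,\,g\in\mathcal G}\{E\|\hat g(\xi)-g(\xi)\|_q^q\}^{1/q},\qquad q=1,2.$$

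The infima are over all measurable estimators. The loss involves only values that the signal actually takes. If $\xi$ were observed, piecewise polynomial least squares would have error $O(n^{-\gamma/(2\gamma+1)})$ for every signal. Any slower rate is therefore caused by the noise in $x$.

Let $x^*=H(x)$ be a denoised series, truncated to $[-1,1]$. Round $x_i^*$ toward zero to a multiple of $h$, and call the result $u_i$. We call the sets $\{i:u_i=b\}$ *cells*. The DLS estimator of the curve is

$$\hat g_{DLS}=\arg\min_{f\in\mathcal G}\sum_{i=1}^n\{y_i-f(u_i)\}^2,\qquad h=n^{-1/3}. \tag{2.2}$$

### 2.2. Necessity of denoising

We use the following assumptions.

**Assumption 1.** All errors are independent, with $\delta_i\sim N(0,\sigma_\delta^2)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$. The variances are known and positive.

**Assumption 2.** The class $\Theta$ is closed and convex, and $\Theta=-\Theta$.

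A class is called *solid* if, in some orthonormal basis, it is closed under multiplication of the individual coefficients by numbers in $[-1,1]$. Besov bodies in a wavelet basis are examples.

**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $c$, $C$ and $n_0$, depending only on $(\gamma,L,\sigma_\delta,\sigma_\varepsilon)$, such that for $n\ge n_0$,*

$$c\left\{\frac{D(\Theta)^2}{\log^3n}\right\}^{\gamma}\le R_1(\Theta)\le R_2(\Theta)\le C\{D(\Theta)+n^{-1/3}\}. \tag{2.3}$$

*The upper bound is attained by (2.2) with a denoiser that is minimax up to a constant. If $\Theta$ is also solid, then*

$$R_2(\Theta)\ge c\{D(\Theta)/\log^3n\}^{\gamma}. \tag{2.4}$$

**Corollary 1.** *Suppose that Assumption 1 holds and each $\Theta_n$ satisfies Assumption 2. For $q=1$ or $2$, we have $R_q(\Theta_n)=O(n^{-a})$ for some $a>0$ if and only if $D(\Theta_n)=O(n^{-b})$ for some $b>0$.*

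**Remark 1.** The condition $D(\Theta_n)\to0$ is the uniform version of the assumption that Cai, Naik and Tsai (2000) place on the denoised regressor. If $D(\Theta_n)$ stays away from zero, (2.3) shows that every estimator has worst-case error at least of order $(\log n)^{-3\gamma}$.

**Remark 2.** For Lipschitz curves and solid classes with $D(\Theta)\ge n^{-1/3}$, the bounds agree up to a factor of order $\log^3n$. In this case DLS is itself nearly minimax.

**Remark 3.** Convexity cannot be dropped. The on-off class $\{-1,1\}^n$ has no consistent denoiser. Let $n_\pm$ count its two values. The sums $\sum_i(1\pm x_i)/2$ and $\sum_iy_i(1\pm x_i)/2$ estimate $n_\pm$ and $n_\pm g(\pm1)$ with errors of order $n^{1/2}$, so their truncated ratios give $R_1=O(n^{-1/2})$.

Symmetry cannot be dropped either. Fix half of the coordinates on a known uniform grid in $[-1,1]$ and leave the others free. This convex class has no consistent denoiser, but its first half determines $g$ at a polynomial rate.

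### 2.3. A correction for smooth curves

The upper bound in (2.3) does not improve with $\gamma$, and direct substitution of denoised values creates a bias. For example, suppose that in each cell half of the true values equal $u+e$ and half equal $u-e$. If $g(v)=v^2$, the mean response in the cell is $g(u)+e^2$. We now remove such terms up to order $\gamma$. Assumptions 1 and 2 are replaced by the following.

**Assumption 3.** The errors are mutually independent with mean zero, and are independent of $x^*\in[-1,1]^n$. The $\delta_i$ are identically distributed. For a known $B\ge1$, $E|\delta_i|^{2\gamma}\le B$ and $E\varepsilon_i^2\le B$.

Let $m=(m_2,\ldots,m_r)$ be candidate moments of $\delta_i$, with $m_0=1$ and $m_1=0$. Define polynomials $P_0,\ldots,P_r$ recursively by

$$\sum_{j=0}^l\binom lj m_{l-j}P_j(v;m)=v^l.$$

At the true moments $m^0$, we have $EP_l(e+\delta_i;m^0)=e^l$. Round $x^*$ to $u$ as before, now with $h=n^{-1/(2\gamma+1)}$. For $0\le a\le r$, put

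$$S_{ia}(f,m)=y_iP_a(x_i-u_i;m)-\sum_{l=0}^{r-a}\frac{f^{(l)}(u_i)}{l!}P_{a+l}(x_i-u_i;m),$$

$$Q(f,m)=\sum_{a=0}^r\sum_b\Big|\frac1n\sum_{i:u_i=b}S_{ia}(f,m)\Big|+\sum_{j=2}^r\Big|\frac1n\sum_{i=1}^nP_j(x_i-u_i;m)\Big|^\gamma. \tag{2.5}$$

The corrected estimator $(\tilde g,\tilde m)$ minimizes $Q$ over $f\in\mathcal G$ and $|m_j|\le B$. If the moments are known, we fix $m=m^0$. When $\gamma\le2$, there are no moments to estimate.

Let $\mu_\xi$ be the empirical distribution of $\xi_1,\ldots,\xi_n$. Write $W_\gamma$ for the Wasserstein distance of order $\gamma$, and $\mathrm{Leb}_I$ for Lebesgue measure on an interval $I$.

**Theorem 2.** *Let Assumption 3 hold and let $\kappa\ge1$. Let $I\subset[-1,1]$ be an interval of length at least $1/\kappa$, and let $\mu\ge\kappa^{-1}\mathrm{Leb}_I$ be a probability measure on $[-1,1]$. If moments are estimated, assume also that $\int_I|g'|\ge1/\kappa$. Then*

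$$E\int_I|\tilde g-g|\le C\left\{n^{-\gamma/(2\gamma+1)}+E\|x^*-\xi\|_\gamma^\gamma+W_\gamma^\gamma(\mu_\xi,\mu)\right\}, \tag{2.6}$$

*where $C$ depends only on $(\gamma,L,B,\kappa)$. If in addition $\mu\le\kappa\,\mathrm{Leb}_I$, the same bound holds for $E\|\tilde g(\xi)-g(\xi)\|_1$.*

**Remark 4.** The last term in (2.6) measures how well the signal values fill $I$. When it is negligible, an $\ell_\gamma$ denoising error of order $n^{-1/(2\gamma+1)}$ suffices for the error-free rate. The estimator does not use $I$, $\mu$ or the accuracy of the denoiser.

**Remark 5.** Under Assumption 1, the independence in Assumption 3 can be arranged for any denoiser by a standard splitting device (see Nemirovski (2000)). Generate $Z\sim N(0,I_n)$. The series $x\pm\sigma_\delta Z$ are independent, each with noise variance $2\sigma_\delta^2$. Denoise one and use the other in (2.5). When the error distribution is unknown, one can predict the signal at even times from the odd times and fit at the even times.

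**Remark 6.** Unbiased polynomial corrections are classical (Cheng and Schneeweiss (1998)), as are cross moments in polynomial errors-in-variables models (Hausman, Newey, Ichimura and Powell (1991)). Expansion around a preliminary estimate is familiar from functional estimation (Nemirovski (2000)). Theorem 2 combines these ideas under a bound on the average denoising error alone.

## 3. Two Examples

### 3.1. A linear signal space

Suppose that the signal is a linear combination of $k$ known series, such as seasonal harmonics or instruments. No condition on these series is needed.

**Corollary 2.** *Let $\Theta$ be the intersection of $[-1,1]^n$ with any $k$-dimensional subspace. Under Assumption 1, for $n\ge n_0$,*

$$c\{(k/n)^{1/2}/\log^3n\}^\gamma\le R_2(\Theta)\le C\{(k/n)^{1/2}+n^{-1/3}\}.$$

A polynomial rate is therefore possible exactly when $k=O(n^{1-b})$ for some $b>0$. Even $n-\lceil n/\log n\rceil$ exact homogeneous linear restrictions leave the minimax rate logarithmic, however they are chosen.

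### 3.2. A rough function of time

Fix $0<s\le1$ and $\kappa\ge1$, and let $I=[-1/2,1/2]$. Let $\Theta_s$ consist of the signals $\xi\in[-1,1]^n$ such that

$$|\xi_i-\xi_j|\le2|(i-j)/n|^s\quad\text{for all }i,j,\qquad W_\gamma(\mu_\xi,\mu)\le2n^{-s/(2s+1)},$$

for some probability measure $\mu$ with $\kappa^{-1}\mathrm{Leb}_I\le\mu\le\kappa\,\mathrm{Leb}_I$.

**Theorem 3.** *Under Assumption 1, for large $n$ and constants that may also depend on $(s,\kappa)$,*

$$c\left\{n^{-\frac{\gamma}{2\gamma+1}}+n^{-\frac{\gamma s}{2s+1}}(\log n)^{-3\gamma}\right\}\le R_1(\Theta_s)\le C\left\{n^{-\frac{\gamma}{2\gamma+1}}+n^{-\frac{\gamma s}{2s+1}}\right\}.$$

*The upper bound is attained by the corrected estimator.*

On this class, measurement noise leaves the rate unchanged if and only if $s\ge1/(2\gamma-1)$. A smoother curve thus compensates for a rougher signal.

## 4. Conclusion

Under normal errors and over symmetric convex signal classes, polynomial-rate estimation of a response curve is equivalent to polynomial-rate denoising. When the signal values fill an interval, a corrected fit reduces the contribution of the denoising error to its $\gamma$th power.

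We have not determined the exact exponent for every class. In particular, we do not know whether $D^2$ in (2.3) can always be replaced by $D$ for the loss defining $R_2$, as it can for solid classes. The lower bound in Theorem 1 is also a worst-case statement, proved with signals of small amplitude. For signals that fill a fixed interval, we have proved a nearly matching lower bound only in the setting of Theorem 3.

## Appendix. The Proofs

Constants $c$ and $C$ may change from line to line. We write $\mathrm i$ for the imaginary unit and $\|A\|$ for the operator norm. For a tensor $T$, $|T|$ is the square root of the sum of its squared entries.

### A.1. Moment matching without independence

The first lemma compares distributions along a path on which the low-order moments are almost constant. Its proof applies the Poincaré inequality repeatedly to centered derivatives. That device has been used for moment and concentration bounds by Kothari, Steinhardt and Steurer (2018) and Bobkov, Götze and Sambale (2019).

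**Lemma 1.** *Let $Z\sim N(0,I_k)$ and $W\sim N(0,I_N)$ be independent, with $k\le N$. For real $\phi$, let $F_\phi:\mathbb R^k\to\mathbb R^N$ be $\lambda$-Lipschitz, where $\lambda\le1$. Assume that $F_\phi(z)$ is continuously differentiable in $\phi$, with $|F_\phi(0)|\le N$ and $|\partial_\phi F_\phi(z)|\le N$. Suppose that every moment of $F_\phi(Z)$ of total degree at most $p$ has $\phi$-derivative bounded in absolute value by $\tau$. Then the laws $Q_\phi$ of $F_\phi(Z)+W$ satisfy*

$$\mathrm{TV}(Q_\phi,Q_{\phi'})\le|\phi-\phi'|\sqrt{(p+1)!}\,\{N\lambda^p+2\tau(4N)^p\}. \tag{A.1}$$

**Proof.** Fix a Borel set $\mathcal B$ and put $f(z)=P(z+W\in\mathcal B)$. Parseval's identity for the Hermite expansion of the indicator gives $\sum_\alpha\{\partial^\alpha f(z)\}^2/\alpha!\le1$. Hence

$$|\nabla^jf(z)|^2\le j!\qquad\text{for all }z\text{ and }j. \tag{A.2}$$

Fix $\phi$ and write $F=F_\phi(Z)$. Define symmetric tensors $T_p,\ldots,T_1$ recursively by

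$$T_j=E\nabla^jf(F)-\sum_{l=1}^{p-j}\frac1{l!}T_{j+l}[EF^{\otimes l}],$$

where brackets denote contraction. The polynomial $\Pi(z)=\sum_{j=1}^pT_j[z^{\otimes j}]/j!$ then satisfies $E\nabla^j(f-\Pi)(F)=0$ for $1\le j\le p$.

The Gaussian Poincaré inequality gives $\mathrm{Var}\{\psi(F)\}\le\lambda^2E|\nabla\psi(F)|^2$ for smooth $\psi$. Apply this to each entry of $\nabla^j(f-\Pi)$, successively for $j=1,\ldots,p$. Since $\nabla^{p+1}\Pi=0$, (A.2) yields

$$E|\nabla(f-\Pi)(F)|^2\le\lambda^{2p}(p+1)!. \tag{A.3}$$

Next we bound the coefficients of $\Pi$. From $|F|\le N+|Z|$ we obtain $E|F|^l\le(2N)^ll^{l/2}\le(2N)^ll!$. Therefore

$$|T_j|\le\sqrt{p!}+\sum_{l=1}^{p-j}(2N)^l|T_{j+l}|,$$

and downward induction gives $|T_j|\le\sqrt{p!}\,(4N)^{p-j}$. The absolute coefficients of $\Pi$ thus have sum at most

$$\sum_{j=1}^pN^{j/2}|T_j|/j!\le2\sqrt{p!}\,(4N)^p. \tag{A.4}$$

With $\Pi$ held fixed,

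$$\partial_\phi Ef(F_\phi(Z))=E\{\nabla(f-\Pi)(F)'\,\partial_\phi F_\phi(Z)\}+\partial_\phi E\Pi(F_\phi(Z)).$$

By (A.3), the first term is at most $N\lambda^p\sqrt{(p+1)!}$ in absolute value. The second is at most $\tau$ times the bound (A.4). Integrate over $\phi$ and take the supremum over $\mathcal B$. ∎

From now on, $p=\lceil2\log n\rceil$ and $n$ is sufficiently large in the lower bounds. Given $G:\mathbb R\to\mathbb C$, consider a product of at most $p$ factors chosen, with repetition, from the variables $\xi_i$, $G(\xi_i)$ and $\overline{G(\xi_i)}$. Let $\nu$ be the number of factors $G$ minus the number of factors $\overline G$. We call the product *unbalanced* if $\nu\ne0$.

**Lemma 2.** *Under Assumption 1, there is $c_1>0$ with the following property. Let $\xi=\xi^0+AZ$, where $\xi^0\in[-1,1]^n$, $Z$ is standard normal of dimension at most $2n$, and*

$$\|A\|\le c_1/\sqrt{\log n},\qquad P(\xi\in\Theta)\ge0.99. \tag{A.5}$$

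*Let $G$ be 1-Lipschitz with $|G|\le1$, and put $g_\phi=\mathrm{Re}(e^{\mathrm i\phi}G)$. Suppose that*

*(a) each $g_\phi$, restricted to $[-1,1]$, belongs to $\mathcal G$;*

*(b) the expectation of each unbalanced product has modulus at most $\exp(-3\log^2n)$;*

*(c) $P\{|G(\xi_i)|\ge\ell_i\}\ge1/2$ for some numbers $\ell_i\ge0$.*

*Then $R_q(\Theta)^q\ge(20n)^{-1}\sum_i\ell_i^q$ for $q=1,2$.*

**Proof.** Take $N=2n$ and $F_\phi(Z)=(\xi/\sigma_\delta,\,g_\phi(\xi)/\sigma_\varepsilon)$. Then $F_\phi(Z)+W$ has the law of the standardized data. Both $|F_\phi(0)|$ and $|\partial_\phi F_\phi|$ are at most $C\sqrt n\le N$. The Lipschitz constant is at most $C\|A\|$, so for small $c_1$ we may take $\lambda=e^{-1}(p+1)^{-1/2}$.

Expand a monomial in $F_\phi$ using $g_\phi=(e^{\mathrm i\phi}G+e^{-\mathrm i\phi}\overline G)/2$. Only the unbalanced products depend on $\phi$, so (b) allows $\tau=pC^p\exp(-3\log^2n)$. Since $(p+1)!\le(p+1)^p$,

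$$\sqrt{(p+1)!}\,N\lambda^p\le2/n,\qquad \sqrt{(p+1)!}\,\tau(4N)^p\le\exp\{-(1+o(1))\log^2n\}.$$

Lemma 1 shows that $\mathrm{TV}(Q_\phi,Q_0)=o(1)$ uniformly for $0\le\phi\le2\pi$.

The loss also involves $\xi_i$, so we show that $\xi_i$ is almost independent of the data. Form $\tilde Z$ by resampling the component of $Z$ along the $i$th row of $A$. If that row is zero, take $\tilde Z=Z$. Then $F_\phi(\tilde Z)+W$ has law $Q_\phi$ and is independent of $\xi_i$. Conditioning on $(Z,\tilde Z)$ shows that the total variation distance between $(\xi_i,F_\phi(Z)+W)$ and $(\xi_i,F_\phi(\tilde Z)+W)$ is at most

$$(2\pi)^{-1/2}E|F_\phi(Z)-F_\phi(\tilde Z)|\le\lambda.$$

Consequently the joint law of $(\xi_i,x,y)$ under $\phi$ is within $2\lambda+o(1)\le0.01$ of its law under $\phi=0$.

Let $\hat g$ be any estimator, extended by zero outside $[-1,1]$. For $\phi\in\{0,\pi/2,\pi,3\pi/2\}$, let

$$\mathcal E_\phi=\{|\hat g(\xi_i)-g_\phi(\xi_i)|\ge\ell_i/\sqrt2\}.$$

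The four curves are $\pm\mathrm{Re}\,G$ and $\pm\mathrm{Im}\,G$, so at least one of these events occurs when $|G(\xi_i)|\ge\ell_i$. By (c) and (A.5),

$$\sum_\phi P_\phi(\mathcal E_\phi,\ \xi\in\Theta)\ge0.5-0.03-0.04\ge0.4.$$

Multiply by $(\ell_i/\sqrt2)^q$ and average over $i$ and the four phases. The result is a lower bound for the maximal risk over $\Theta\times\mathcal G$. ∎

The next lemma gives one family of curves that works for every covariance matrix.

**Lemma 3.** *Let Assumption 1 hold, let $\xi=AZ$ satisfy (A.5) with $A$ an $n\times n$ matrix, and put $d_i^2=\mathrm{Var}(\xi_i)$. Then*

$$R_q(\Theta)\ge c(\log n)^{-2\gamma}\Big(\frac1n\sum_id_i^{\gamma q}\Big)^{1/q},\qquad q=1,2.$$

**Proof.** Put $\omega=8\log^2n$ and $a=c\,\omega^{-\gamma}$, and define

$$G(v)=a\,|v|^{\gamma+\mathrm i\omega}(1+v^2)^{-\gamma/2},\qquad G(0)=0.$$

We have $|G|\le a$ and, away from zero, $|G'|\le a(\gamma+\omega)$. Both are at most one for small $c$.

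To check (a), let $\alpha=\gamma-r$. For $l\le r$, the $l$th derivative of $|v|^{\gamma+\mathrm i\omega}$ is $\mathrm{sgn}(v)^l|v|^{\gamma-l+\mathrm i\omega}$ times a constant of size $O(\omega^l)$. For $0<v<w$,

$$|w^{\alpha+\mathrm i\omega}-v^{\alpha+\mathrm i\omega}|\le w^\alpha-v^\alpha+v^\alpha\min\{2,\omega(w-v)/v\}\le(1+2\omega^\alpha)(w-v)^\alpha.$$

Points of opposite sign can be compared through zero. The Hölder norm of $G$ on $[-1,1]$ is therefore at most $Ca\omega^\gamma$, which is at most $L$ for small $c$.

To check (b), take an unbalanced product with $j$ linear factors. It involves at most $p$ coordinates of $\xi$, which can be represented as linear forms in a standard normal vector in $\mathbb R^p$. In polar coordinates they equal $\varrho\vartheta_i$. Here $|\vartheta_i|\le d_i\le1$, and $\varrho$ is independent of $\vartheta$ with density proportional to $\varrho^{p-1}e^{-\varrho^2/2}$. Given $\vartheta$, the product has the form

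$$K\varrho^{\,j+\mathrm i\nu\omega}\prod_l\frac{|\vartheta_{i_l}|^\gamma\varrho^\gamma}{(1+\vartheta_{i_l}^2\varrho^2)^{\gamma/2}},\qquad |K|\le1,$$

where $K$ does not depend on $\varrho$. In the sector $|\arg\varrho|\le\pi/6$, each fraction is analytic with modulus at most one, and $|e^{-\varrho^2/2}|\le e^{-|\varrho|^2/4}$. We may thus rotate the integral over $\varrho$ to the ray $\arg\varrho=\mathrm{sgn}(\nu)\pi/6$. On this ray, $|\varrho^{\mathrm i\nu\omega}|\le e^{-\pi\omega/6}$. The expectation has modulus at most

$$e^{-\pi\omega/6}\,2^{(p+j)/2}E\varrho^j\le e^{-\pi\omega/6}(Cp)^p\le\exp(-3\log^2n).$$

Finally, $|G(v)|$ increases with $|v|$, and $P(|\xi_i|\ge d_i/2)\ge1/2$. Hence (c) holds with $\ell_i=|G(d_i/2)|\ge c\,a\,d_i^\gamma$. Apply Lemma 2. ∎

### A.2. The proof of Theorem 1 and its corollaries

*The general lower bound.* We use the following inequality (Pisier (1989, Chapter 2)). Let $X$ be a normed space of dimension at most $n$, let $Z\sim N(0,I_n)$, and let $f:\mathbb R^n\to X$ be square integrable. For an absolute constant $C$,

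$$\Big(E\Big\|\sum_jZ_j\,E\{Z_jf(Z)\}\Big\|_X^2\Big)^{1/2}\le C\log(n+1)\,\{E\|f(Z)\|_X^2\}^{1/2}. \tag{A.6}$$

Take $X$ to be the span of $\Theta$, with unit ball $\Theta$.

Since $\Theta$ is compact, its minimax denoising risk is the supremum of the Bayes risks (Wald (1950)). Choose a prior $\Lambda$ whose posterior mean $\bar\xi(x)$ has error matrix

$$M=E\{(\bar\xi-\xi)(\bar\xi-\xi)'\}\qquad\text{with}\qquad \mathrm{tr}\,M\ge nD(\Theta)^2/2.$$

Comparison with the estimator $x$ in each direction gives $\|M\|\le\sigma_\delta^2$. Also, $\bar\xi-\xi$ is orthogonal to functions of $x$, and $\delta$ is independent of $\xi$. Hence

$$E(\bar\xi\delta')=E\{(\bar\xi-\xi)(x-\xi)'\}=M.$$

By convexity, $f(z)=\int\bar\xi(\xi+\sigma_\delta z)\,\Lambda(d\xi)$ takes values in $\Theta$. It satisfies $E\{f(Z)Z'\}=M/\sigma_\delta$, so (A.6) gives $E\|MZ\|_X\le C\log n$.

By Markov's inequality, $A=cM/\log n$ satisfies (A.5) for small $c$. Moreover $d_i\ge A_{ii}$, so Jensen's inequality gives

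$$n^{-1}\sum_id_i^\gamma\ge(\mathrm{tr}\,A/n)^\gamma\ge c\{D(\Theta)^2/\log n\}^\gamma.$$

Lemma 3 with $q=1$ proves the first inequality of (2.3). The second is the Cauchy-Schwarz inequality.

*Solid classes.* Let $\theta_j$ denote the coefficients of a signal in the given basis, and put $T=\max_\Theta\sum_j\min(\theta_j^2,\sigma_\delta^2)$. Soft thresholding has total mean squared error at most $(2\log n+1)(\sigma_\delta^2+T)$ (Donoho and Johnstone (1994, Theorem 1)). If $T<\sigma_\delta^2$, the zero estimator has total squared error at most $T$. In either case, $nD(\Theta)^2\le CT\log n$.

Take a signal attaining $T$, and draw independent centered normal coefficients with standard deviations $c\min(|\theta_j|,\sigma_\delta)/\sqrt{\log n}$. Solidity and a union bound give (A.5). We also have $n^{-1}\sum_id_i^2\ge cD(\Theta)^2/\log^2n$. Lemma 3 with $q=2$ and Jensen's inequality prove (2.4).

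*The upper bound.* Write $\hat g=\hat g_{DLS}$ and $v=\hat g(u)-g(u)$. Let $\bar\varepsilon$ be the projection of $\varepsilon$ on the vectors that are constant within cells. There are at most $3/h$ cells, and they are independent of $\varepsilon$, so $E\|\bar\varepsilon\|_2^2\le3\sigma_\varepsilon^2/(nh)$. By (2.2), $|v|^2\le2v'\{\bar\varepsilon+g(\xi)-g(u)\}$. Therefore

$$\|\hat g(\xi)-g(\xi)\|_2\le\|v\|_2+2L\|u-\xi\|_2\le2\|\bar\varepsilon\|_2+4L(h+\|x^*-\xi\|_2).$$

This completes the proof of Theorem 1, and Corollary 1 follows at once.

For Corollary 2, let $\mathsf P$ be the projection on the subspace. The denoiser $\mathsf Px$ gives $D(\Theta)^2\le\sigma_\delta^2k/n$. For the lower bound, apply Lemma 3 with $A=c\mathsf P/\sqrt{\log n}$. Condition (A.5) holds by a union bound, and $\sum_id_i^2=c^2k/\log n$. ∎

### A.3. The proof of Theorem 2

We first record an inequality of Gagliardo-Nirenberg type and one consequence.

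**Lemma 4.** *Let $f$ be the difference of two members of $\mathcal G$, and let $I$ be as in Theorem 2. Then*

$$\int_I|f^{(l)}|^{\gamma/(\gamma-l)}\le C\int_I|f|,\qquad 0\le l\le r. \tag{A.7}$$

*If $V\in I$ has density at most $\kappa$ and $U\in[-1,1]$ is any random variable, then for each $t>0$,*

$$E|f(U)-f(V)|\le t\int_I|f|+C_tE|U-V|^\gamma. \tag{A.8}$$

**Proof.** Put $w(v)=\max_{l\le r}|f^{(l)}(v)|^{1/(\gamma-l)}$, which is bounded by a constant. For $v\in I$ with $w(v)>0$, choose an interval $J_v\subset I$ that contains $v$ and has length $c_0w(v)$, where $c_0\le1$ is small.

By equivalence of norms on polynomials, the Taylor polynomial of degree $r$ at $v$ has mean absolute value on $J_v$ at least $c\,c_0^rw(v)^\gamma$. The remainder is at most $2Lc_0^\gamma w(v)^\gamma$. Since $\gamma>r$, we can fix $c_0$ so that $\int_{J_v}|f|\ge c|J_v|w(v)^\gamma$.

Vitali's covering lemma gives disjoint intervals $J_{v_j}$ such that each $J_v$ meets one of at least half its length. For that $j$, the point $v$ lies in the fivefold enlargement of $J_{v_j}$, and $w(v)\le2w(v_j)$. Thus

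$$\int_Iw^\gamma\le5\cdot2^\gamma\sum_j|J_{v_j}|w(v_j)^\gamma\le C\int_I|f|,$$

which proves (A.7). For (A.8), expand $f(U)$ around $V$. Apply Young's inequality, with exponents $\gamma/(\gamma-l)$ and $\gamma/l$, to each term $|f^{(l)}(V)||U-V|^l$, and use (A.7). ∎

*Step 1: random errors.* Condition on $x^*$ and put $e_i=\xi_i-u_i$, so that $|e_i|\le2$. A bar denotes conditional expectation with $f$ and $m$ held fixed. Define

$$\zeta=\sum_{k=0}^1\sum_{j=0}^r\sum_b\Big|\frac1n\sum_{i:u_i=b}\Big\{y_i^k(x_i-u_i)^j-\overline{y_i^k(x_i-u_i)^j}\Big\}\Big|,\qquad \Delta=\zeta+\|e\|_\gamma^\gamma+W_\gamma^\gamma(\mu_\xi,\mu).$$

If $n_b$ are the cell sizes, Assumption 3 gives $E(\zeta\mid x^*)\le C\sum_b\sqrt{n_b}/n\le C(nh)^{-1/2}$. Hence $E\Delta$ is bounded by the right side of (2.6).

Put $f=g-\tilde g$ and $\Phi=\int_I|f|$. It suffices to prove that $\Phi\le C\Delta$. Since $\Phi$ is bounded, we may assume that $\Delta$ is below a small constant.

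The variables $S_{ia}$ and $P_j(x_i-u_i;m)$ are linear combinations of those in $\zeta$, with bounded coefficients that are constant within cells. Replacing them by their means therefore changes the first sum in (2.5), and each average in the second, by at most $C\zeta$. This holds uniformly in the parameters. Taylor's theorem gives $|\bar S_{ia}(g,m^0)|\le C|e_i|^\gamma$. Also $|n^{-1}\sum_ie_i^j|^\gamma\le C\|e\|_\gamma^\gamma$ for $j\ge1$. Consequently

$$Q(\tilde g,\tilde m)\le Q(g,m^0)\le C\Delta. \tag{A.9}$$

Let $\rho_j=EP_j(\delta_1;m)$, evaluated at $m=\tilde m$, and put $\rho=\max_{2\le j\le r}|\rho_j|$. We have $\rho_0=1$ and $\rho_1=0$, and $\rho=0$ if no moments are estimated. The identity $P_l(e+v;m)=\sum_j\binom ljP_j(v;m)e^{l-j}$ gives

$$\overline{P_l(x_i-u_i;\tilde m)}=e_i^l+\rho_l+O(\rho|e_i|),\qquad 1\le l\le r. \tag{A.10}$$

The second sum in (2.5), together with (A.9), now implies $\rho\le C\Delta^{1/\gamma}$.

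*Step 2: a coupling.* Couple a uniform random index optimally with a variable of law $\mu$. Reweight this coupling by the density of the uniform law on $I$ with respect to $\mu$, which is at most $\kappa^2$. We obtain an index $J_1$ and a variable $V$, uniform on $I$, such that $P(J_1=i)\le\kappa^2/n$ and $E_*|\xi_{J_1}-V|^\gamma\le\kappa^2\Delta$. Here $E_*$ averages only over the auxiliary variables.

Draw $J$ uniformly from the cell containing $J_1$. Its probabilities are at most $\kappa^2/n$ and are constant within cells. It follows that

$$E_*\{|e_J|^\gamma+|u_J-V|^\gamma+|\xi_J-V|^\gamma\}\le C\Delta. \tag{A.11}$$

Write $\bar S_{ia}$ for $\bar S_{ia}(\tilde g,\tilde m)$. By (A.9), every function $\psi$ with $|\psi|\le1$ satisfies

$$|E_*\{\psi(u_J)\bar S_{Ja}\}|\le C\Delta. \tag{A.12}$$

*Step 3: the curve.* By (A.10), $\bar S_{i0}=f(\xi_i)+O(|e_i|^\gamma+\rho)$. Take $\psi=\mathrm{sgn}f$, and note that

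$$\psi(u_J)f(\xi_J)\ge|f(V)|-2|f(u_J)-f(V)|-|f(\xi_J)-f(V)|.$$

We have $E_*|f(V)|\ge\Phi/2$. Applying (A.8) with $t=1/12$, and then (A.11) and (A.12), we obtain

$$\Phi+E_*|f(\xi_J)|\le C(\Delta+\rho). \tag{A.13}$$

This proves (2.6) when no moments are estimated.

*Step 4: the unknown moments.* Suppose that moments are estimated, so $r\ge2$. By (A.13), $\Phi\le C\Delta^{1/\gamma}$. Then (A.7) shows that $\int_I|f'|$ is small. Since $\int_I|g'|\ge1/\kappa$ and $\tilde g'$ is $L$-Lipschitz, (A.11) gives $E_*|\tilde g'(u_J)|\ge1/(4\kappa)$.

For $1\le a\le r-1$, (A.10) and Taylor's theorem give

$$\bar S_{ia}=(e_i^a+\rho_a)f(\xi_i)-\rho_{a+1}\tilde g'(u_i)+O\Big(|e_i|^\gamma+\rho|e_i|+\sum_{j=a+2}^r|\rho_j|\Big).$$

For $0<t<1$, separating the cases $|e_i|\le t$ and $|e_i|>t$ shows that $|e_i^af(\xi_i)|\le t|f(\xi_i)|+C_t|e_i|^\gamma$. Use (A.12) with $\psi=\mathrm{sgn}\,\tilde g'$, followed by (A.11) and (A.13). This yields

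$$|\rho_{a+1}|\le C\sum_{j=a+2}^r|\rho_j|+C(t+\Delta^{1/\gamma})\rho+C_t\Delta,$$

where $C$ does not depend on $t$. Downward induction from $a=r-1$ gives $\rho\le C(t+\Delta^{1/\gamma})\rho+C_t\Delta$. For small $t$ and $\Delta$, it follows that $\rho\le C\Delta$. Now (A.13) proves (2.6).

Finally, suppose that $\mu\le\kappa\,\mathrm{Leb}_I$. Applying (A.8) to an optimal coupling of $\mu_\xi$ and $\mu$ gives $\|f(\xi)\|_1\le C\Phi+CW_\gamma^\gamma(\mu_\xi,\mu)\le C\Delta$. ∎

### A.4. The proof of Theorem 3

For the upper bound, split the noise as in Remark 5. Denoise one copy by averaging over consecutive blocks with lengths of order $n^{2s/(2s+1)}$, and truncate to $[-1,1]$. The averages are normal, with bias and standard deviation $O(n^{-s/(2s+1)})$. Hence $E\|x^*-\xi\|_\gamma^\gamma\le Cn^{-\gamma s/(2s+1)}$, and Theorem 2 applies.

The first term of the lower bound is the classical error-free rate (Stone (1982)). It follows from Assouad's lemma at the fixed signal $\xi_i^0=i/n-1/2$. Use order $1/h$ disjoint smooth bumps of width $h=n^{-1/(2\gamma+1)}$ and heights $\pm ch^\gamma$. Changing one sign has Kullback-Leibler divergence $O(c^2)$.

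For the second term, let $k=\lceil n^{1/(2s+1)}\rceil$ and $\psi_j(t)=(1-|kt-j|)_+$ for $0\le j\le k$. These functions sum to one on $[0,1]$, and at most two are nonzero at any point. Put

$$\xi_i=\xi_i^0+b\sum_{j=0}^kZ_j\psi_j(i/n),\qquad b=c\,k^{-s}/\sqrt{\log n}.$$

For small $c$, we have $\max_j|bZ_j|\le k^{-s}/2$ with probability at least $0.99$. On this event the perturbation is bounded by $k^{-s}/2$ and has $s$-Hölder constant at most one. Thus $\xi\in\Theta_s$, with $\mu$ uniform on $I$. The matrix $\{\psi_j(i/n)\}$ has row sums one and column sums at most $3n/k$. Therefore $\|A\|\le b(3n/k)^{1/2}\le c\,(3/\log n)^{1/2}$, and (A.5) holds.

Take $G(v)=ae^{\mathrm i\Omega v}$, with $\Omega=4\sqrt{2p}\,(\log^2n)/b$ and $a=c\,\Omega^{-\gamma}$. For small $c$, this function is bounded by one and 1-Lipschitz. Conditions (a) and (c) of Lemma 2 hold with $\ell_i=a$.

Up to a constant of modulus at most one, an unbalanced product equals $\P(Z)\exp(\mathrm i\Omega b\,w'Z)$, where $\P$ is a product of at most $p$ coordinates of $\xi$. The vector $w$ has at most $2p$ nonzero entries, and their sum is the nonzero integer $\nu$. Hence $|w|\ge(2p)^{-1/2}$. Shifting the Gaussian integral by $\mathrm iw/|w|$ bounds the modulus of the expectation by

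$$e^{1/2-\Omega b|w|}\,E|\P(Z+\mathrm iw/|w|)|\le(Cp)^pe^{-4\log^2n}\le e^{-3\log^2n}.$$

Thus (b) holds as well. Lemma 2 gives $R_1(\Theta_s)\ge a/20\ge c(k^{-s}/\log^3n)^\gamma$, as required. ∎
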